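\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb N}
\newcommand{\zed}{\mathbb Z}
\newcommand{\real}{\mathbb R}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\D}{{\cal D}}
\newcommand{\M}{{\cal M}}
\newcommand{\G}{{\cal G}}
\newcommand{\Act}{{\sf A}}
\newcommand{\nxt}{{\sf next}}
\newcommand{\Top}{{\sf Top}}
\newcommand{\drop}{{\sf drop}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Finite Approximation of Turn-Based Games\\ on Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle
\pagestyle{plain}

\begin{abstract}
A Markov decision process (MDP) transforms probability distributions over its
states. We consider two opposing players who observe the current distribution
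and take turns, in a fixed periodic order, to split the mass of each state among
the actions. The model covers MDPs under randomized strategies, and turn-based
stochastic games played on a population that both players can see.
We prove that every such game is approximated by a finite deterministic game
with $N$ tokens. Strategies of either player transfer in both directions with
error at most $C/N$ \emph{at all times}, where $C$ is computable from the game.
No ergodicity or contraction is assumed. It follows that
(a)~the values of always, eventually, weakly, and strongly synchronizing
objectives can be computed to any precision;
(b)~$\omega$-regular objectives over distributions can be solved up to any
positive margin; and
(c)~long-run averages of a computable Lipschitz reward have a uniform value,
which can be computed to any precision.
The fixed order of turns is essential: if one player may choose between two
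orders during the play, then approximation becomes undecidable.
The main tool is a convex polyhedral Lyapunov function for value iteration in
turn-based stochastic games. The constant $C$ is found by a terminating search,
and we give no complexity bound.
\end{abstract}

\section{Introduction}

A large population of identical agents can be described by a Markov decision
process (MDP) for one agent, together with the fraction of the population that
occupies each state. Controlling the population then produces a sequence of
probability distributions, and specifications are properties of this
sequence~\cite{KVAK10}. Exact questions about the sequence are very hard.
Model checking of $\omega$-regular properties is undecidable~\cite{KVAK10}, and
even for Markov chains, deciding whether a state ever has a given probability is
as hard as the Skolem problem~\cite{AAOW15}. If all agents must receive the same
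action, as in a probabilistic automaton, then optimal probabilities cannot even
be approximated~\cite{MHC03}.

Doyen, Massart, and Shirmohammadi~\cite{DMS14,DMS19} showed that the picture
changes when different agents may receive different actions. One can then decide
whether all, or almost all, of the mass can be gathered in a target set.
Doyen~\cite{Doy22} extended the sure and almost-sure cases to stochastic games in
which a strategy sees the history of a single agent. These results concern
probability~$1$. For quantitative properties, there are approximation algorithms
for Markov chains~\cite{AAGT15}, and decision procedures for MDPs with a unique
compact invariant set of distributions~\cite{CKVAK11} and for safety with a
quantified initial distribution~\cite{AGV18}. For general $\omega$-regular
properties of MDPs there is a template-based method, which is complete relative
to the chosen templates~\cite{ANZ25}.

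We show that individual control makes quantitative properties decidable up to an
arbitrarily small error, even against an adversary who acts on the same
population. Our two players both observe the distribution, and they move in a
fixed periodic order. We replace the population by $N$ tokens, and each
probabilistic transition by a deterministic device that sends tokens to the
successors in turn. Our main result (Theorem~\ref{th:main}) is that this finite
game and the original game simulate each other, for both players and over an
infinite horizon, with error at most $C/N$. The constant $C$ is computable and
does not depend on the objective or on the initial distribution.

Algorithms for finite games therefore approximate the values of the four
synchronizing objectives of~\cite{DMS19}, and solve $\omega$-regular objectives
up to any positive margin (Theorem~\ref{th:values}). They also show that the
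long-run average of a computable Lipschitz function of the distribution has a
uniform value. For one player, existence of this value is an instance of a
theorem of Renault~\cite{Ren11}. For two players, limit values can fail to exist
in the related model of games on beliefs~\cite{Zil16}. Finally, we show that
approximation is undecidable as soon as a player can influence the order of turns
(Theorem~\ref{th:free}). Table~\ref{tab:results} gives an overview. We do not
decide exact thresholds, and we do not treat the local strategies
of~\cite{Doy22}.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\ Model & \ Approximable\ \ & \ Reference\ \ \\
\hline
\ Markov chains & yes & \cite{AAGT15} \\
\ One player, same action in all states & no & \cite{MHC03} \\
\ One or two players, periodic order of turns & yes & \ Theorem~\ref{th:values}\ \ \\
\ Two players, order chosen during the play\ \ & no & \ Theorem~\ref{th:free}\ \ \\
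\hline
\end{tabular}
\end{center}
\caption{Approximation of quantitative objectives on sequences of
distributions.\label{tab:results}}
\end{table}

The difficulty is that a rounding error is made at every step, and the adversary
may steer these errors so that they add up. Finite abstractions of control
systems commonly avoid this by assuming that trajectories converge to each
other~\cite{PT09}, which is false here. We start instead from two ingredients
of~\cite{DMS14}: the periodicity of iterated predecessor sets, and the product
with a counter modulo~$r$. The token game is built so that its errors cancel
along each residue class of time modulo~$r$. Such errors have a bounded effect on
any valuation of the states that is periodic under value iteration. To control
the other valuations we prove a result of independent interest
(Theorem~\ref{th:lyap}): there is a \emph{convex} polyhedral function that each
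step of value iteration decreases by at least the distance to the periodic
valuations. Neither the iteration nor its set of periodic points is convex in
general. Convexity of the function is what allows a single move to be good for
all valuations at once.

Several other ideas are borrowed. The deterministic devices are the rotors used
to derandomize random walks~\cite{CS06,HP10}. Playing one game while tracking an
auxiliary one is the method of control with a guide~\cite{KS88}, and we use the
minimax theorem as in Blackwell's approachability~\cite{Bla56}. The use of a
homogeneous Lyapunov function on a cone with several faces is in the spirit
of~\cite{DW94}.

\section{Games on Distributions}\label{sec:def}

We write $\D(S)$ for the set of probability distributions over a finite set~$S$,
$\one_T$ for the indicator vector of $T\subseteq S$, and $p\cdot d$ for the
scalar product. Vectors are ordered coordinatewise. The \emph{distance} between
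two sequences of distributions $(d_t)_{t\in\nat}$ and $(d'_t)_{t\in\nat}$ is
$\sup_t\norm{d_t-d'_t}_1$.

\subsection{Markov decision processes and games}

An \emph{MDP} $\M=\tuple{Q,\Act,\delta}$ has finite sets $Q$ of states and $\Act$
of actions, and a transition function $\delta:Q\times\Act\to\D(Q)$ with rational
probabilities. Let $n=\abs{Q}$. A \emph{move} from $d\in\D(Q)$ is a vector
$x\in\real_{\geq0}^{Q\times\Act}$ with $\sum_a x(q,a)=d(q)$ for all $q$. It leads
to the distribution
\[
\nxt(x)=\sum_{q,a}x(q,a)\,\delta(q,a).
\]
The moves from $d$ form a compact convex set.

A \emph{game} $\G=\tuple{\M,\kappa}$ consists of an MDP and a periodic
\emph{schedule} $\kappa:\nat\to\{1,2\}$, given by one period, whose length is
denoted by $\abs{\kappa}$. From an initial distribution $d_0$, at each step $t$
player $\kappa(t)$ picks a move $x_t$ from $d_t$, and $d_{t+1}=\nxt(x_t)$. A
\emph{strategy} of a player selects his moves as a function of all earlier moves.
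Its \emph{outcomes} are the sequences $(d_t)_{t\in\nat}$ that can arise when he
follows it.

\paragraph{Remark.}
If $\kappa$ is constant, the possible sequences are exactly the symbolic outcomes
of randomized strategies in~\cite{DMS14}. In one direction, let $x_t$ be the joint
law of the state and action at step~$t$. In the other, play $a$ in $q$ at step $t$
with probability $x_t(q,a)/d_t(q)$.

\paragraph{Remark.}
Consider a stochastic game in which player~1 picks an action $a$, then player~2
picks an action $b$, and the successor of $q$ is drawn from $\delta(q,a,b)$. We
represent it with intermediate states $(q,a)$ and the schedule $1,2,1,2,\dots$
Identifying $(q,a)$ with $q$, each distribution of the stochastic game occurs
twice in a row in the outcome.

\subsection{Objectives and values}\label{sec:obj}

A \emph{reward} is a function $g:\D(Q)\to[0,1]$ with
$\abs{g(d)-g(d')}\leq\norm{d-d'}_1$ whose values at rational points are rational
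and computable. Examples are $\sum_{q\in T}d(q)$ and $\max_{q\in T}d(q)$. A reward
defines five \emph{payoffs} of an outcome:
\[
\inf_t g(d_t),\quad \sup_t g(d_t),\quad \limsup_t g(d_t),\quad
\liminf_t g(d_t),\quad \liminf_{\tau}\frac1\tau\sum_{t<\tau}g(d_t).
\]
For the two example rewards, the first four payoffs measure \emph{always},
\emph{eventually}, \emph{weakly}, and \emph{strongly}
synchronizing~\cite{DMS19}. The fifth is the \emph{average} payoff. All five are
$1$-Lipschitz for the distance between sequences.

Player~1 maximizes and player~2 minimizes. The game has \emph{value} $v$ if, for
all $\epsilon>0$, player~1 can ensure a payoff of at least $v-\epsilon$ and
player~2 can ensure at most $v+\epsilon$. The value of the average payoff is
\emph{uniform} if, for all $\epsilon>0$, there are $\tau_0$ and a strategy for
each player that ensure these bounds for the average of the first $\tau$ rewards,
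simultaneously for all $\tau\geq\tau_0$.

An \emph{$\omega$-regular objective} $\varphi\subseteq\D(Q)^\omega$ is given by
finitely many polynomial inequalities with rational coefficients, and a B\"uchi
automaton that reads their truth values along the sequence. Sequences in $\varphi$
are \emph{winning} for player~1, and the others for player~2. A player wins
\emph{up to $\epsilon$} if he has a strategy each of whose outcomes is within
distance $\epsilon$ of some sequence winning for him. He wins \emph{with margin
$\epsilon$} if he has a strategy such that every sequence within distance
$\epsilon$ of one of its outcomes is winning for him.

\subsection{The token game}\label{sec:token}

Fix a common denominator $m$ of the transition probabilities, and let
\[
r=\abs{\kappa}\cdot(2^n)!\,.
\]
The \emph{phase} of step $t$ is $t \bmod r$. For each state $q$, action $a$, and
phase $j$, the \emph{rotor} $(q,a,j)$ is a cyclic list of length $m$ in which each
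state $q'$ occurs $m\cdot\delta(q,a)(q')$ times. It has a pointer, initially at
the first entry.

In the \emph{token game} $\G_N$, a configuration consists of a vector
$c\in\nat^Q$ with sum $N$, the phase $j$, and the positions of all pointers.
Player $\kappa(j)$ assigns an action to each token. The tokens in $q$ with action
$a$ are then sent, one by one, to the state under the pointer of rotor $(q,a,j)$,
and the pointer advances after each token. Then the phase is incremented. The
outcome of a play is $(c_t/N)_{t\in\nat}$. The play starts in phase $0$ from a
vector $c_0$ obtained by rounding the entries of $Nd_0$ up or down, so that
$\norm{c_0-Nd_0}_1\leq n$.

Thus $\G_N$ is a deterministic turn-based game on a finite graph, with at most
$(N+1)^{n-1}\cdot r\cdot m^{n\abs{\Act}r}$ configurations.

\begin{example}
Separate rotors for different phases are needed. Take states $s,u_0,u_1$, with
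all mass initially in $s$. In $s$, one action stays in $s$ and the other goes to
$u_0$ and $u_1$ with probability $\frac12$ each. The states $u_0$ and $u_1$ swap
their mass at every step. Then $d_t(u_0)=d_t(u_1)\leq\frac12$ in all outcomes.
With a single rotor alternating between $u_0$ and $u_1$, releasing one token per
step would gather all tokens in one state, however large $N$ is.
\end{example}

\section{Convex Lyapunov Functions}\label{sec:lyap}

This section is about value iteration, and does not involve populations. The
norm $\norm{\cdot}$ is the supremum norm, and $\dist$ is the associated distance.

\paragraph{Cyclic systems.}
A \emph{cyclic system} $F$ has a finite set $S$ and a number $r\geq1$ of phases.
For each $j\in\zed/r\zed$ and $s\in S$, it has a finite nonempty set
$O_j(s)\subseteq\D(S)$ of \emph{options} and an operation
$\mathrm{opt}_{j,s}\in\{\max,\min\}$. It defines maps $F_j:\real^S\to\real^S$ by
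\[
F_j(p)(s)=\mathrm{opt}_{j,s}\,\{o\cdot p\mid o\in O_j(s)\}.
\]
These maps are piecewise linear, positively homogeneous, and monotone, and they
commute with the addition of constants. Hence they are nonexpansive.

A \emph{periodic solution} is a periodic sequence $(h_j)_{j\in\zed}$ with
$h_j=F_j(h_{j+1})$ for all $j$. We call it a \emph{solution} if it has period $r$,
and we say that $F$ is \emph{tame} if all periodic solutions have period $r$. A
solution is determined by any one of its terms, and all its terms have the same
norm. Let $H$ be the set of solutions. For $X\subseteq H$ we write
$X_j=\{h_j\mid h\in X\}$.

An option $o\in O_j(s)$ is \emph{tight} for a solution $h$ if
$o\cdot h_{j+1}=h_j(s)$. The solutions for which all options are tight form a
linear space $L$, and
\begin{equation}\label{eq:L}
F_j(p+l_{j+1})=F_j(p)+l_j\qquad\text{for all } l\in L.
\end{equation}
If we select one option for each pair $(j,s)$, then the solutions for which the
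selected options are tight form a convex polyhedral cone. These finitely many
cones, together with $L$, are the \emph{cells}. Their union is $H$. Every cell
$X$ satisfies $X+L=X$ and $F_j(X_{j+1})=X_j$.

\paragraph{Lyapunov families.}
A \emph{Lyapunov family} $V$ consists of convex functions $V_j:\real^S\to\real$,
one for each phase, such that
\[
\drop_V(j,p):=V_{j+1}(p)-V_j(F_j(p))\geq0\qquad\text{for all } j,p.
\]
It is \emph{polyhedral} if each $V_j$ is nonnegative, is a maximum of finitely
many linear forms, and is invariant under translation by $L_j$. It is
\emph{strict} if $\drop_V(j,p)\geq\dist(p,H_{j+1})$ for all $j,p$. Polyhedral
Lyapunov families are closed under sums and positive multiples. For each cell
$X$, the functions $\dist(\cdot,X_j)$ form a Lyapunov family, by
nonexpansiveness.

Our goal is a strict polyhedral Lyapunov family. We first show that recurrence
under the maps $F_j$ combined with averaging forces the presence of a solution.
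Call a family $(Y_j)_{j\in\zed/r\zed}$ of nonempty subsets of $\real^S$
\emph{sustained} if $Y_j\subseteq\conv F_j(Y_{j+1})$ for all $j$. We use the
following consequence of Carath\'eodory's theorem. For a continuous map $f$
between finite-dimensional spaces and a chain of compact sets $K^\alpha$,
\begin{equation}\label{eq:cara}
\textstyle\bigcap_\alpha\conv f(K^\alpha)=\conv f\bigl(\bigcap_\alpha K^\alpha\bigr).
\end{equation}
The next proof follows the states where a valuation exceeds a solution by the
largest amount. These sets behave like the predecessor sets of~\cite{DMS14},
restricted to tight options as in~\cite{VW25}.

\begin{lemma}\label{lem:sustained}
In a tame system, for every sustained family $Y$ of compact sets there is a
solution $h$ with $h_j\in Y_j$ for all $j$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cara} and Zorn's lemma, we may assume that $Y$ is minimal among
sustained families of compact sets. For each $z\in Y_j$ fix a convex combination
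$z=\sum_b\lambda_bF_j(b)$ with $b\in Y_{j+1}$ and $\lambda_b>0$, and call these
points $b$ the \emph{children} of $z$.

For a Lyapunov family $V$ we have $V_j(z)\leq\sum_b\lambda_bV_{j+1}(b)$. Hence
$\max_{Y_j}V_j$ is nondecreasing in $j$, and thus constant, and the children of a
maximizer are maximizers. The maximizers therefore form a sustained family of
compact sets. By minimality,
\begin{equation}\label{eq:const}
\text{every Lyapunov family takes a single value on } Y.
\end{equation}

Let $\underline y_j$ be the coordinatewise infimum of $Y_j$. By monotonicity
$\underline y_j\geq F_j(\underline y_{j+1})$, so iterating the maps from
$\underline y$ gives a bounded decreasing sequence. Its limit $h$ is the greatest
solution below $\underline y$. The functions $p\mapsto\max_s(p-h_j)(s)$ form a
Lyapunov family, which takes a single value $\gamma\geq0$ on $Y$. If $\gamma=0$
then $Y_j=\{h_j\}$ and we are done. We assume $\gamma>0$ and derive a
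contradiction.

For $z\in Y_j$, the set $\Top(z)=\{s\mid z(s)=h_j(s)+\gamma\}$ is nonempty. Choose
$0<\theta\leq\gamma$ such that $\abs{o\cdot h_{j+1}-h_j(s)}\geq\theta$ for all
options $o\in O_j(s)$ that are not tight for $h$. We claim that for every child
$b$ of $z$,
\begin{equation}\label{eq:top}
h_j+\theta\one_{\Top(z)}\ \leq\ F_j\bigl(h_{j+1}+\theta\one_{\Top(b)}\bigr).
\end{equation}
Outside $\Top(z)$ this holds by monotonicity. Let $s\in\Top(z)$. All children
satisfy $b\leq h_{j+1}+\gamma$, thus $F_j(b)\leq h_j+\gamma$, and so all of them
satisfy $F_j(b)(s)=h_j(s)+\gamma$. If $\mathrm{opt}_{j,s}=\max$, an option
attaining $F_j(b)(s)$ must be tight and supported in $\Top(b)$. If
$\mathrm{opt}_{j,s}=\min$, every tight option must be supported in $\Top(b)$, and
the other options satisfy $o\cdot h_{j+1}\geq h_j(s)+\theta$. In both
cases~\eqref{eq:top} holds at $s$.

Take a sequence $z_0,z_1,\dots$ with $z_k\in Y_k$ in which each term is a child of
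the previous one. There are $k_0$ and a positive multiple $\ell$ of $r$ with
$\Top(z_{k_0})=\Top(z_{k_0+\ell})$. Let $y_k=h_k+\theta\one_{\Top(z_k)}$ for
$k_0\leq k<k_0+\ell$, and extend this sequence with period $\ell$. Then
$y_{k_0}\leq z_{k_0}$, and $y_k\leq F_k(y_{k+1})$ for all $k$ by~\eqref{eq:top}.
Hence the vectors
\[
y_k^{(i)}=F_k\circ\dots\circ F_{k+i-1}(y_{k+i})
\]
are bounded and increase with $i$. Their limits $h'_k$ form a periodic solution,
which has period $r$ by tameness.

The convex functions $f_k(p)=\max\{0,\max_s(y_k-p)(s)\}$ satisfy
$f_k\circ F_k\leq f_{k+1}$. Thus $f_k(z)\leq\sum_b\lambda_bf_{k+1}(b)$ for
$z\in Y_k$. Summing the $f_k$ over the residues $k$ modulo $\ell$ with a given
phase yields a Lyapunov family. By~\eqref{eq:const}, all these inequalities are
therefore equalities. In particular, if $z\in Y_k$ and $z\geq y_k$, then all
children of $z$ are above $y_{k+1}$. By induction on $i$, simultaneously for all
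$k$, it follows that every $z\in Y_k$ with $z\geq y_k$ satisfies
$z\geq y_k^{(i)}$. Hence $z_{k_0}\geq h'_{k_0}$.

The Lyapunov family $p\mapsto\max\{0,\max_s(h'_j-p)(s)\}$ thus vanishes at
$z_{k_0}$, and by~\eqref{eq:const} on all of $Y$. So $h'\leq\underline y$, and
then $h'\leq h$. This contradicts
$h'_{k_0}\geq h_{k_0}+\theta\one_{\Top(z_{k_0})}$.
\qed
\end{proof}

The next two lemmas provide the required drop locally, first away from the
solutions and then near them.

\begin{lemma}\label{lem:far}
In a tame system, for every $p\notin H_{j+1}$ there is a polyhedral Lyapunov
family $V$ with $\drop_V(j,p)>0$.
\end{lemma}

\begin{proof}
For each cell $X$ let $\zeta_X=\dist(p,X_{j+1})$, which is positive. Let
$E_j=F_j(p)+L_j$, and $E_i=\emptyset$ for the other phases $i$. Define
\[
B^0_i=\{z\mid\dist(z,X_i)\leq\zeta_X\text{ for all cells }X\},\qquad
B^{k+1}_i=\conv\bigl(F_i(B^k_{i+1})\cup E_i\bigr).
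\]
As $L$ is a cell, $B^0_i$ is the sum of a polytope and $L_i$. The same holds for
all $B^k_i$, by~\eqref{eq:L} and piecewise linearity, and all these sets
contain~$0$. We have $B^1_i\subseteq B^0_i$, so the sets decrease with $k$, and
$F_i(B^k_{i+1})\subseteq B^k_i$.

Suppose that $p\notin B^k_{j+1}$ for some $k$. Take
$0<\theta<\dist(p,B^k_{j+1})$, and let $U_i=\{z\mid\dist(z,B^k_i)\leq\theta\}$.
This is an $L_i$-invariant polyhedron with $0$ in its interior, and
$F_i(U_{i+1})\subseteq U_i$ by nonexpansiveness. By homogeneity, the gauges
$V_i(z)=\inf\{\lambda>0\mid z\in\lambda U_i\}$ form a polyhedral Lyapunov family.
It satisfies $V_{j+1}(p)>1\geq V_j(F_j(p))$, as required.

It remains to exclude that $p\in B^k_{j+1}$ for all $k$. In that case
$E_j\subseteq F_j(B^k_{j+1})$, so $B^{k+1}_i=\conv F_i(B^k_{i+1})$ for all $i,k$.
By~\eqref{eq:cara}, applied in the quotients by the spaces $L_i$, the sets
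$B_i=\bigcap_kB^k_i$ form a sustained family. Let
\[
Y_i=\{z\in B_i\mid\dist(z,X_i)=\zeta_X\text{ for all cells }X\}.
\]
If $z\in Y_i$ is a convex combination, with positive weights, of points $F_i(b)$
with $b\in B_{i+1}$, then all these $b$ are in $Y_{i+1}$. This is because the
distances to each cell $X$ form a Lyapunov family bounded by $\zeta_X$ on $B$.
Since $p\in Y_{j+1}$, the family $Y$ is sustained.

The sets $Y_i$ are closed and $L_i$-invariant. To obtain compact sets, let
$Y^0_i=\{z\in Y_i\mid\norm z\leq\zeta_L\}$ and
$Y^{k+1}_i=Y_i\cap\conv F_i(Y^k_{i+1})$. These sets are compact, and they
decrease with $k$ because $\norm{F_i(z)}\leq\norm z$. We have $Y^0_i+L_i=Y_i$, and
by~\eqref{eq:L} and induction $Y^k_i+L_i=Y_i$ for all $k$. So they are nonempty,
and by~\eqref{eq:cara} their intersections form a sustained family of compact
sets. By Lemma~\ref{lem:sustained} there is a solution $h$ with $h_i\in Y_i$. But
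$h$ belongs to some cell $X$, which contradicts $\zeta_X>0$.
\qed
\end{proof}

\begin{lemma}\label{lem:near}
Let $h\notin L$ be a solution of a tame system $F$, and let $F'$ be obtained by
deleting the options that are not tight for $h$. Then $F'$ is tame. If $F'$ has a
strict polyhedral Lyapunov family, then $F$ has a polyhedral Lyapunov family $V$
such that $\drop_V(j,p)\geq\dist(p,H_{j+1})$ for all $j$ and all $p$ in a
neighborhood of $h_{j+1}$.
\end{lemma}

\begin{proof}
Near $h$, only tight options can be optimal. By homogeneity and~\eqref{eq:L},
there is therefore $\rho>0$ such that for all $\lambda\geq0$ and $l\in L$,
\begin{equation}\label{eq:tangent}
F_j(\lambda h_{j+1}+l_{j+1}+u)=\lambda h_j+l_j+F'_j(u)
\qquad\text{if }\norm u\leq2\lambda\rho.
\end{equation}
If $(u_j)$ is a periodic solution of $F'$, then $h+\theta u$ is one of $F$ for
small $\theta>0$. Hence $F'$ is tame.

Let $H'$ be the set of solutions of $F'$. Add the norm to each function of a
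strict polyhedral Lyapunov family of $F'$. We obtain functions
$W_j\geq\norm\cdot$, each a maximum of finitely many linear forms, with
\[
W_j(F'_j(u))\leq W_{j+1}(u)-\dist(u,H'_{j+1}).
\]
Let $K$ be strictly larger than their Lipschitz constants, and define
\[
V_j(p)=\min\bigl\{W_j(u)+K\norm{p-\lambda h_j-l_j-u}\ \bigm|\
\lambda\geq0,\ l\in L,\ W_j(u)\leq\lambda\rho\bigr\}.
\]
This is a feasible homogeneous linear program with a nonnegative objective. So
the minimum is attained, and $V_j$ is a nonnegative maximum of finitely many
linear forms. It is clearly $L_j$-invariant.

Let $(\lambda,l,u)$ be optimal for $V_{j+1}(p)$, with remainder
$w=p-\lambda h_{j+1}-l_{j+1}-u$. Then $(\lambda,l,F'_j(u))$ is feasible for
$V_j(F_j(p))$. By~\eqref{eq:tangent} and nonexpansiveness, its remainder has norm
at most $\norm w$. Hence
\begin{equation}\label{eq:drop}
\drop_V(j,p)\geq\dist(u,H'_{j+1})\geq0,
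\end{equation}
and $V$ is a polyhedral Lyapunov family.

As $p$ tends to $h_{j+1}$, the value $V_{j+1}(p)$ tends to $0$, and so do $u$ and
$w$. Moreover
\[
\abs{\lambda-1}\cdot\dist(h_{j+1},L_{j+1})\leq\norm{p-h_{j+1}}+\norm u+\norm w,
\]
and $h_{j+1}\notin L_{j+1}$, so $\lambda$ tends to $1$. For $p$ close to $h_{j+1}$
we thus have $W_{j+1}(u)<\lambda\rho$. Then $w=0$, since otherwise adding a small
positive multiple of $w$ to $u$ would lower the objective, by the choice of $K$.

Let $u'$ be a point of $H'_{j+1}$ nearest to $u$. Since $0\in H'_{j+1}$, we have
$\norm{u'}\leq2\norm u\leq2\lambda\rho$. The same bound holds for all terms of the
solution through $u'$. By~\eqref{eq:tangent}, the point
$\lambda h_{j+1}+l_{j+1}+u'$ is in $H_{j+1}$. Therefore
$\dist(p,H_{j+1})\leq\norm{u-u'}$, and we conclude by~\eqref{eq:drop}.
\qed
\end{proof}

\begin{theorem}\label{th:lyap}
Every tame cyclic system has a strict polyhedral Lyapunov family.
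\end{theorem}

\begin{proof}
We use induction on the total number of options. For a polyhedral Lyapunov
family, both sides of the inequality $\drop_V(j,p)\geq\dist(p,H_{j+1})$ are
continuous, positively homogeneous, and $L_{j+1}$-invariant in $p$. So it
suffices to obtain the inequality on the sets $\{p\mid\dist(p,L_{j+1})=1\}$, which
are compact modulo $L_{j+1}$.

Each point $p$ of such a set has a neighborhood on which some polyhedral Lyapunov
family satisfies the inequality. If $p\notin H_{j+1}$, take a large multiple of
the family of Lemma~\ref{lem:far}. Otherwise $p=h_{j+1}$ for a solution
$h\notin L$. Then some option is not tight for $h$, so the induction hypothesis
applies to the system $F'$ of Lemma~\ref{lem:near}, and that lemma gives the
family. The second case does not arise when every set $O_j(s)$ is a singleton,
which starts the induction.

Take a finite subcover for each $j$ and add up the corresponding families. Since
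all drops are nonnegative, the sum is strict.
\qed
\end{proof}

\section{Finite Approximation}\label{sec:approx}

Fix a game $\G=\tuple{\M,\kappa}$, with $m$ and $r$ as in Section~\ref{sec:token}.

\subsection{Tracking a perturbed play}

For $p\in\real^Q$ define
\[
\Phi_t(p)(q)=\begin{cases}
\min_a\delta(q,a)\cdot p&\text{if }\kappa(t)=1,\\
\max_a\delta(q,a)\cdot p&\text{if }\kappa(t)=2.
\end{cases}
\]
We apply Theorem~\ref{th:lyap} to a version of this iteration that remembers its
last $r$ valuations. For $P=(p^0,\dots,p^{r-1})\in(\real^Q)^r$ let
\[
F_t(P)=\bigl(\Phi_t(p^0),p^0,\dots,p^{r-2}\bigr).
\]
This is a cyclic system with $r$ phases on the set $Q\times\{0,\dots,r-1\}$.

\begin{lemma}\label{lem:constant}
One can compute an integer $\Lambda$ for which there exist convex, positively
homogeneous functions $V_t$, of period $r$ in $t$, such that for all $t$ and $P$,
\[
0\leq V_t(P)\leq\Lambda\norm P_\infty,\qquad
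V_t(F_t(P))+\norm{\Phi_t(p^0)-p^{r-1}}_\infty\leq V_{t+1}(P).
\]
\end{lemma}

\begin{proof}
Lemmens and Scheutzow~\cite{LS05} proved that if a map $\real^n\to\real^n$ is
monotone and commutes with the addition of constants, then its periodic points
have least period at most $\binom{n}{\lfloor n/2\rfloor}\leq2^n$.

The periodic solutions of $F$ have the form $P_t=(h_t,\dots,h_{t+r-1})$, where
$(h_t)$ is periodic and $h_t=\Phi_t(h_{t+1})$. Here $h_0$ is a periodic point of
$\Phi_0\circ\dots\circ\Phi_{\abs\kappa-1}$, so $(h_t)$ has period $r$. Hence $F$
is tame. Furthermore, the map $P\mapsto\Phi_t(p^0)-p^{r-1}$ is $2$-Lipschitz, and
at $P_{t+1}$ it equals $h_t-h_{t+r}=0$. Its norm is thus at most
$2\dist(P,H_{t+1})$. So twice the family of Theorem~\ref{th:lyap} has the required
properties for some $\Lambda$.

For $\Lambda=1,2,\dots$, test whether the inequalities have a solution in which
each $V_t$ is a maximum of $\Lambda$ linear forms with real coefficients. Each
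test is a first-order sentence over the ordered field of reals, hence
decidable~\cite{Tar51}. We have just seen that one of the tests succeeds.
\qed
\end{proof}

Consider the following \emph{tracking game} with parameter $\beta>0$. A leader
and a follower play on two copies of $\M$, with distributions $d_t$ and $d'_t$,
and moves $x_t$ and $x'_t$.
\begin{itemize}
\item If $\kappa(t)=1$, the leader picks $x'_t$ and the follower replies with
$x_t$. If $\kappa(t)=2$, the leader picks $x_t$ and the follower replies with
$x'_t$.
\item The leader picks the distributions $d_0,d'_0$, and after the moves of step
$t$ he picks the distributions $d_{t+1},d'_{t+1}$. The \emph{errors} are
$e_0=d_0-d'_0$ and
\[
e_{t+1}=\bigl(d_{t+1}-\nxt(x_t)\bigr)-\bigl(d'_{t+1}-\nxt(x'_t)\bigr).
\]
\item Let $b_t=e_t+b_{t-r}$, with $b_t=0$ for $t<0$. The leader must keep
$\norm{b_t}_1\leq\beta$ for all $t$.
\end{itemize}
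Note that the sum of the norms of the errors may be infinite.

\begin{lemma}\label{lem:track}
The follower can ensure $\norm{d_t-d'_t}_1\leq(\Lambda+1)\beta$ for all $t$.
\end{lemma}

\begin{proof}
Define linear forms on $(\real^Q)^r$ by
\[
\psi_t(P)=p^0\cdot(d_t-d'_t-b_t)-\sum_{k=1}^{r-1}p^k\cdot b_{t-r+k}.
\]
The follower maintains the invariant
\begin{equation}\label{eq:inv}
\psi_t(P)\leq\beta V_t(P)\qquad\text{for all }P.
\end{equation}
Taking $P=(p,0,\dots,0)$ in~\eqref{eq:inv} gives
$\norm{d_t-d'_t-b_t}_1\leq\Lambda\beta$, which implies the lemma. The invariant
holds initially because $\psi_0=0$.

Assume~\eqref{eq:inv} at step $t$, and let the leader move. By the definition of
$b_{t+1}$,
\begin{equation}\label{eq:next}
\psi_{t+1}(P)=p^0\cdot\bigl(\nxt(x_t)-\nxt(x'_t)\bigr)
-\sum_{k=0}^{r-1}p^k\cdot b_{t+1-r+k}.
\end{equation}
So $\psi_{t+1}$ is determined by the follower's reply, and does not depend on the
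next error.

First fix $P$. If $\kappa(t)=1$, the follower can send the mass of each state to
a minimizing action, so that $p^0\cdot\nxt(x_t)=\Phi_t(p^0)\cdot d_t$, while every
move of the leader has $p^0\cdot\nxt(x'_t)\geq\Phi_t(p^0)\cdot d'_t$. If
$\kappa(t)=2$, she can obtain $p^0\cdot\nxt(x'_t)=\Phi_t(p^0)\cdot d'_t$, while
$p^0\cdot\nxt(x_t)\leq\Phi_t(p^0)\cdot d_t$. In both cases the first term
of~\eqref{eq:next} is at most $\Phi_t(p^0)\cdot(d_t-d'_t)$. For this reply,
\begin{align*}
\psi_{t+1}(P)
&\leq\psi_t(F_t(P))+\bigl(\Phi_t(p^0)-p^{r-1}\bigr)\cdot b_t\\
&\leq\beta V_t(F_t(P))+\beta\norm{\Phi_t(p^0)-p^{r-1}}_\infty
\ \leq\ \beta V_{t+1}(P).
\end{align*}

The function $\psi_{t+1}(P)-\beta V_{t+1}(P)$ is continuous, affine in the reply,
and concave in $P$. The replies form a compact convex set, as does the unit ball
of vectors $P$. By the minimax theorem, a single reply makes the function
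nonpositive on the whole ball, and by homogeneity everywhere. This reply
establishes~\eqref{eq:inv} at step $t+1$.
\qed
\end{proof}

\subsection{Simulation of the token game}

\begin{theorem}\label{th:main}
For every game $\G$ with a periodic schedule, one can compute a constant $C$ such
that the following holds for all initial distributions, all $N\geq1$, and both
players. For every strategy $\alpha$ of the player in one of the games $\G$ and
$\G_N$, he has a strategy in the other game each of whose outcomes is within
distance $C/N$ of an outcome of $\alpha$.
\end{theorem}

\begin{proof}
We run the tracking game with a play of $\G$ in one copy and a play of $\G_N$,
scaled by $1/N$, in the other. Call the game of $\alpha$ the \emph{source} and the
other game the \emph{target}. If $\alpha$ is a strategy of player~1, the target is
the unprimed copy. Otherwise it is the primed copy.

At the player's own turns, $\alpha$ provides the leader's move in the source, and
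he plays the follower's reply in the target. At the other turns, the actual move
of his opponent in the target is the leader's move, and the reply is given to
$\alpha$ as the opponent's move in the source. This defines a strategy in the
target, and the play in the source follows $\alpha$.

A reply $x$ in the token game must be rounded. We do this greedily, as in the
chairman assignment problem~\cite{Tij80}. Keep an account for each triple
$(q,a,j)$, initially $0$. In phase $j$, add $Nx(q,a)$ to each account $(q,a,j)$.
Then assign the tokens in $q$ one at a time, each to an action whose account is
positive, and subtract $1$ from that account. Such an action exists, because the
accounts $(q,\cdot,j)$ sum to the number of tokens still to be assigned. All
accounts stay above $-1$, and after the step the accounts $(q,\cdot,j)$ sum to
$0$. So their absolute values sum to at most $2\abs\Act$.

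In the tracking game we record the unrounded reply. The errors then have three
sources, all in the token game. We bound their cumulative contribution to any one
$b_t$, in the norm $\norm\cdot_1$ and counted in tokens.
\begin{itemize}
\item The initial rounding contributes at most $n$.
\item The rounding of replies in a given phase contributes at most $2n\abs\Act$,
by the bound on the accounts.
\item Each full turn of a rotor $(q,a,j)$ distributes its tokens exactly according
to $\delta(q,a)$, and the incomplete turn contributes at most $2m$. So the rotors
of a given phase contribute at most $2mn\abs\Act$.
\end{itemize}
The leader therefore obeys the rules with $\beta=5mn\abs\Act/N$. By
Lemmas~\ref{lem:constant} and~\ref{lem:track}, we can take
$C=5mn\abs\Act(\Lambda+1)$.
\qed
\end{proof}

\subsection{Synchronizing, average, and $\omega$-regular objectives}

We now solve the objectives of Section~\ref{sec:obj} in the token game and
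transfer the solutions.

\begin{theorem}\label{th:values}
For games with a periodic schedule and a rational initial distribution:
\begin{enumerate}
\item (Values). For every reward, each of the five payoffs has a value. Given a
rational $\epsilon>0$, this value can be computed within $\epsilon$.
\item (Uniformity). The value of the average payoff is uniform. For a fixed game,
the players can guarantee it for the average of the first $\tau$ rewards, up to
an error $O(\tau^{-1/n})$.
\item ($\omega$-regular objectives). Given $\varphi$ and a rational $\epsilon>0$,
one can compute a player who wins up to $\epsilon$. If some player wins with
margin $\epsilon$, then he is the one computed.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) In $\G_N$ the reward takes finitely many rational values. Comparing one of the
first four payoffs with a threshold is a safety, reachability, B\"uchi, or
coB\"uchi game, and the fifth payoff gives a mean-payoff game. So $\G_N$ has a
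computable value $v_N$, and optimal strategies~\cite{BL69,EM79}. The payoffs are
$1$-Lipschitz, so by Theorem~\ref{th:main} player~1 can ensure $v_N-C/N$ in $\G$,
and player~2 can ensure $v_N+C/N$. As $N$ is arbitrary, $\G$ has a value $v$, and
$\abs{v-v_N}\leq C/N$.

(2) Let $R_N=O(N^{n-1})$ be the number of configurations of $\G_N$. Both players
have positional optimal strategies for the mean payoff~\cite{EM79}. Under that of
player~1, every reachable cycle has mean reward at least $v_N$. By decomposing a
path into cycles and a simple path, we see that the average of the first $\tau$
rewards is at least $v_N-R_N/\tau$. The transferred strategy thus ensures an
average of at least $v-2C/N-R_N/\tau$ in $\G$, for all $\tau$. The argument for
player~2 is symmetric, and uniformity follows. For the rate, take
$N=\lceil\tau^{1/n}\rceil$.

(3) Take $N\geq C/\epsilon$. On $\G_N$, the objective $\varphi$ is an
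$\omega$-regular condition on a finite graph. So one player has a winning
strategy, and we can compute which one~\cite{BL69}. By Theorem~\ref{th:main}, he
wins $\G$ up to $\epsilon$. His opponent cannot win with margin $\epsilon$, as we
see by playing the two strategies against each other.
\qed
\end{proof}

\subsection{Schedules chosen during the play}

We finally show that the order of turns cannot be left to the players. In a
\emph{game with free schedule}, the steps are grouped in blocks of four. Before
each block, player~1 announces whether the turns in the block are $1,2,1,2$ or
$1,2,2,1$. Everything else is unchanged. In particular, the transition function
does not depend on the announcement.

The \emph{value} of a probabilistic automaton is the supremum of the acceptance
probabilities of finite words. No algorithm distinguishes the automata of value
at least $\frac23$ from those of value at most $\frac13$~\cite{MHC03}. This
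remains true over the alphabet $\{1,2\}$, by encoding letters as binary words of
a fixed length.

\begin{lemma}\label{lem:free}
From a probabilistic automaton over $\{1,2\}$ one can construct a game with free
schedule, an initial distribution, and a set $T$ such that the payoff
$\sup_t\sum_{q\in T}d_t(q)$ has the same value as the automaton.
\end{lemma}

\begin{proof}
The MDP contains the states of the automaton, two absorbing states ${\sf win}$ and
${\sf lose}$, a state ${\sf judge}$ whose two actions lead to ${\sf win}$ and
${\sf lose}$, and some intermediate states. The initial distribution is that of
the automaton, and $T$ consists of ${\sf win}$ and the accepting states.

Consider mass that starts a block in a state $s$ of the automaton. In the first
step, player~1 labels it with a letter $a\in\{1,2\}$. In the second step, player~2
accepts or challenges the label. Accepted mass passes through intermediate states,
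and ends the block distributed as the $a$-successors of $s$. Challenged mass is in
${\sf judge}$ when the third move of the block is made if $a=1$, and when the
fourth move is made if $a=2$.

We read the announcement $1,2,1,2$ as the letter $1$, and $1,2,2,1$ as the letter
$2$. A challenge is then judged by player~1 if the label is the announced letter,
and by player~2 otherwise. Let $\pi_w$ be the distribution of the automaton after
the word $w$.

Given $w$, let player~1 announce its letters, label all mass with the announced
letter, and judge in favor of ${\sf win}$. After $\abs w$ blocks, each state $s$
of the automaton holds mass at most $\pi_w(s)$, and all remaining mass is in
${\sf win}$. So the mass outside $T$ is at most the rejection probability of $w$.

Conversely, let player~2 challenge exactly the mass whose label differs from the
announced letter, and judge in favor of ${\sf lose}$. Then ${\sf win}$ stays
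empty, and $T$ holds no mass inside a block. After blocks announcing $w$, each
state $s$ holds at most $\pi_w(s)$. So the payoff is at most the value of the
automaton.
\qed
\end{proof}

Together with the result of~\cite{MHC03}, the lemma gives our last theorem.

\begin{theorem}\label{th:free}
For games with free schedule, no algorithm distinguishes an eventually
synchronizing value of at least $\frac23$ from a value of at most $\frac13$.
\end{theorem}

\end{document}
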